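\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\argmin}{argmin}
\newcommand{\setR}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for ADMM with Non-Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Giesen and Laue extended the alternating direction method of
  multipliers (ADMM) to convex inequality constraints by squaring the
  constraint violations, and proved convergence of the residuals and
  of the objective value. We give a short, self-contained proof of
  their theorem. It examines the algorithm between its two primal
  updates, where the cross terms cancel and a single square remains to
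  be expanded. We also observe that the saddle point used in the
  original analysis exists only if the inequality constraints have no
  effect on the optimal value. With one more lemma, our argument
  proves the theorem under the weaker assumption that the problem has
  a saddle point before its constraints are squared.
\end{abstract}

\section{Introduction}

In many learning problems each data point gives rise to a convex
constraint. When the data are spread over several machines, so are the
constraints, and one needs a solver that treats them locally.

The alternating direction method of multipliers
(ADMM)~\cite{GabayMercier,GlowinskiMarroco} is a standard tool for
distributed problems with linear constraints. Giesen and
Laue~\cite{GL16,GL19} carried it over to a convex constraint
$g_0(x)\leq 0$ by treating the equation $\max\{0,g_0(x)\}^2=0$ as if it
were linear. Their main theorem says that the residuals tend to zero
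and the objective values tend to the optimum. Its proof
in~\cite{GL16} adapts that of Boyd et al.~\cite{Boyd}. It bounds the
objective at the iterate $(x^{k+1},z^{k+1})$ by subdifferential
calculus, and then works the resulting cross terms into a Lyapunov
function over several pages.

Our first contribution is a proof without this computation. We
evaluate both the objective and the constraints at the intermediate
point $(x^{k+1},z^k)$. There the two cross terms are negatives of each
other, and the optimality conditions add up to an inequality that
telescopes. Separability of the Lagrangian then takes the objective
values back to the actual iterates in one line. The whole proof is in
Section~\ref{sec:convergence} and uses only the definition of convexity
and the Cauchy--Schwarz inequality.

Our second contribution concerns the hypothesis. Giesen and Laue
introduce strong duality for the problem with the constraint
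$g_0(x)\leq0$, but their proof uses optimal multipliers for the squared
constraint. The second requirement is much stronger and does not follow
from Slater's condition. In Section~\ref{sec:binding} we show that
multipliers for the original constraint suffice. The theorem is thus
proved under either reading of its hypothesis.

\paragraph{Related work.}

For linear constraints there are two established ways of proving
convergence. Direct proofs, such as~\cite{Banert,Boyd,ChenSunToh},
complete squares to show that a sum of primal and dual distances
decreases. The residual at the intermediate point can emerge from that
calculation, as it does in~\cite{Banert}. From the direct proofs we keep
only the comparison of two consecutive $z$-updates
(Lemma~\ref{lem:res}), which is also used in~\cite{GL16}.

Gabay~\cite{Gabay} and Eckstein and Bertsekas~\cite{EB} instead identify
ADMM with Douglas--Rachford splitting on the dual problem, and hence
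with a proximal point method. Cai et al.~\cite{Cai} reach the proximal
point form by reordering the updates. Davis and Yin~\cite{DavisYin}
obtain objective values along the operator route, from fixed-point
estimates and the Fenchel--Young inequality. Their work is the closest
to Section~\ref{sec:convergence}: our vector $u^k$ is the
Douglas--Rachford variable, and Inequality~\ref{eq:opt} is the
counterpart of their fundamental inequality, see
also~\cite[Lemma~4]{RLY}. We derive it directly in the primal variables,
non-linear constraints included, and so need no dual problem, conjugate
functions or fixed-point theory.

Ryu, Liu and Yin~\cite{RLY} study splitting methods that have no saddle
point, which is the situation of Section~\ref{sec:binding}. Their
Lemma~5 controls the running average and the limit inferior of the
objective values, whereas we need the limit. Our Lemma~\ref{lem:seq}
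draws on two ideas from the theory of nonexpansive maps. One is to
compare a single step with the mean of many steps, as Reich and
Shafrir~\cite{ReichShafrir} do. The other is that a limiting direction
of a divergent orbit confines the steps to a half-space, see
Ryu~\cite{Ryu}.

Xiong and Xu~\cite{XiongXu} prove convergence of another ADMM for
non-linear convex constraints, assuming a KKT point. Their multiplier
update does not square the constraints, so the difficulty treated in
Section~\ref{sec:binding} does not arise there.

\section{Problems with non-linear constraints}
\label{sec:problem}

Let $f_i:\setR^{n_i}\to\setR\cup\{\infty\}$ be convex and
$h_i:\setR^{n_i}\to\setR^m$ affine for $i=1,2$, and let
$g_0:\setR^{n_1}\to\setR^p$ have convex components. The problem to be
solved is
\begin{equation} \label{eq:original}
  \begin{array}{cl}
    \min_{x,z} & f(x,z) := f_1(x)+f_2(z) \\
    \textrm{s.t.} & g_0(x)\leq 0 \\
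    & h(x,z) := h_1(x)+h_2(z) = 0.
  \end{array}
\end{equation}
As in the analysis of~\cite{GL16}, we fix an optimal solution
$(x^*,z^*)$ with finite value $f^*$, and strong duality is understood to
include the existence of optimal multipliers. Each theorem below says
which multipliers it uses. We assume no differentiability, lower
semicontinuity or rank condition.

\section{ADMM extension}
\label{sec:extension}

Maxima, squares and square roots of vectors are taken componentwise.
Put $g(x)=\max\{0,g_0(x)\}^2$. The components of $g$ are convex and
non-negative, and Problem~\ref{eq:original} is equivalent to
\begin{equation} \label{eq:squared}
  \begin{array}{cl}
    \min_{x,z} & f(x,z) \\
    \textrm{s.t.} & r(x,z) := \big(g(x),\,h(x,z)\big) = 0.
  \end{array}
\end{equation}
Algorithm~\ref{algo:1} applies the ADMM updates to the Augmented
Lagrangian
\[
  L_\rho(x,z,\mu,\lambda) = f(x,z)+\mu^\top g(x)+\lambda^\top h(x,z)
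  +\frac{\rho}{2}\|r(x,z)\|^2 .
\]

\begin{algorithm}[h!]
  \caption{The ADMM extension of Giesen and Laue}
  \label{algo:1}
  \begin{algorithmic}[1]
    \STATE fix $\rho>0$ and set $x^0,z^0,\mu^0,\lambda^0$ to zero
    \FOR{$k=0,1,2,\ldots$}
    \STATE $x^{k+1}\in\argmin_x L_\rho(x,z^k,\mu^k,\lambda^k)$
    \STATE $z^{k+1}\in\argmin_z L_\rho(x^{k+1},z,\mu^k,\lambda^k)$
    \STATE $\mu^{k+1}:=\mu^k+\rho\, g(x^{k+1})$
    \STATE $\lambda^{k+1}:=\lambda^k+\rho\, h(x^{k+1},z^{k+1})$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The algorithm presupposes that the minima in Lines~3 and~4 are
attained, and any minimizers may be chosen. Terms that do not depend on
the variable being updated are omitted from the minimization. Hence
$f_1(x^k)$ and $f_2(z^k)$ are finite for $k\geq1$.

\section{Convergence analysis}
\label{sec:convergence}

The analysis in~\cite{GL16} starts from multipliers $\mu^*\in\setR^p$
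and $\lambda^*\in\setR^m$ that satisfy the saddle point inequality
\begin{equation} \label{eq:saddle}
  f^* \leq L_0(x,z,\mu^*,\lambda^*) \qquad\textrm{for all } x,z.
\end{equation}
Write $f^k=f(x^k,z^k)$ for the objective value and
$r^k=(r_g^k,r_h^k)=r(x^k,z^k)$ for the residuals. The theorem of Giesen
and Laue is the following.

\begin{theorem} \label{thm:1}
  If Inequality~\ref{eq:saddle} holds, then the iterates of
  Algorithm~\ref{algo:1} satisfy
  \[
    \lim_{k\to\infty} r_g^k=0,\qquad \lim_{k\to\infty} r_h^k=0,
    \qquad\textrm{and}\qquad \lim_{k\to\infty} f^k=f^*.
  \]
\end{theorem}

The primal iterates and the residuals do not change if we divide $f$
and all multipliers by $\rho$, or move a constant from $h_1$ to $h_2$.
In all proofs we therefore assume that
\[
  \rho=1 \qquad\textrm{and}\qquad h_1(x^*)=h_2(z^*)=0.
\]
The proof consists of one definition, two lemmas and a telescoping sum.

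\begin{definition} \label{def:1}
  For $k\geq1$ let $u^k=\big(\mu^k,\,\lambda^k-h_2(z^k)\big)$ and
  $d^k=r(x^{k+1},z^k)$.
\end{definition}

In this notation Lines~5 and~6 read
$u^{k+1}=\big(\mu^{k+1},\,\lambda^k+h_1(x^{k+1})\big)=u^k+d^k$.

\begin{lemma} \label{lem:key}
  Let $k\geq1$. Then $z^k$ minimizes $f_2(z)+(\lambda^k)^\top h_2(z)$,
  and for all $x,z$,
  \begin{equation} \label{eq:key}
  \begin{split}
    f(x^{k+1},z^k)+(u^{k+1})^\top d^k \,\leq\;
    & f(x,z)+(u^{k+1})^\top r(x,z) \\
    &+h_2(z^k)^\top h_1(x)-h_1(x^{k+1})^\top h_2(z).
  \end{split}
  \end{equation}
  In particular, the choice $(x,z)=(x^*,z^*)$ gives
  \begin{equation} \label{eq:opt}
    f(x^{k+1},z^k)+(u^{k+1})^\top d^k \leq f^*.
  \end{equation}
\end{lemma}
\begin{proof}
  Each of $x^{k+1}$ and $z^k$ minimizes a function
  $\varphi+\frac12\|q\|^2$, where respectively
  \[
    \varphi=f_1,\quad q(x)=\big(\mu^k+g(x),\,\lambda^k+h(x,z^k)\big)
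    \qquad\textrm{and}\qquad
    \varphi=f_2,\quad q(z)=\lambda^{k-1}+h(x^k,z).
  \]
  As a sum of values of $g$, the vector $\mu^k$ is non-negative. So
  every component of $q$ is affine, or convex and non-negative. Let
  $\bar v$ be the minimizer, $\varphi(v)<\infty$, and $t\in[0,1]$.
  Comparing $\bar v$ with $(1-t)\bar v+tv$ and using convexity, we get
  \[
    \varphi(\bar v)+\tfrac12\|q(\bar v)\|^2 \leq
    (1-t)\varphi(\bar v)+t\varphi(v)
    +\tfrac12\|(1-t)q(\bar v)+tq(v)\|^2.
  \]
  Equality holds at $t=0$, so the right hand side has a non-negative
  derivative there. This says that $\bar v$ minimizes
  $\varphi(v)+q(\bar v)^\top q(v)$. With $w=\lambda^k+h_1(x^{k+1})$ we
  obtain that
  \begin{align*}
    x^{k+1} &\ \textrm{ minimizes }\
    f_1(x)+(\mu^{k+1})^\top g(x)+\big(w+h_2(z^k)\big)^\top h_1(x),\\
    z^k &\ \textrm{ minimizes }\
    f_2(z)+\big(w-h_1(x^{k+1})\big)^\top h_2(z).
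  \end{align*}
  The second line is the first claim. The two functions add up to the
  right hand side of Inequality~\ref{eq:key}, whose last two terms
  cancel at the minimizer $(x^{k+1},z^k)$.
\end{proof}

\begin{lemma} \label{lem:res}
  For $k\geq1$ we have $\|r^{k+1}\|\leq\|d^k\|$.
\end{lemma}
\begin{proof}
  Test the minimality of $z^k$ from Lemma~\ref{lem:key} against
  $z^{k+1}$, test that of $z^{k+1}$ against $z^k$, and add. This gives
  \[
    0\leq(\lambda^{k+1}-\lambda^k)^\top\big(h_2(z^k)-h_2(z^{k+1})\big)
    =(r^{k+1})^\top(d^k-r^{k+1}),
  \]
  and the Cauchy--Schwarz inequality yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
  Let $u^*=(\mu^*,\lambda^*)$ and $\ell=f+(u^*)^\top r-f^*$. Then
  $\ell\geq0$ by Inequality~\ref{eq:saddle}, and
  $\ell(x^{k+1},z^k)\leq(u^*-u^{k+1})^\top d^k$ by
  Inequality~\ref{eq:opt}. Hence
  \[
    \|u^*-u^k\|^2=\|u^*-u^{k+1}+d^k\|^2
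    \geq\|u^*-u^{k+1}\|^2+2\ell(x^{k+1},z^k)+\|d^k\|^2 .
  \]
  Summing over $k$ shows that $\ell(x^{k+1},z^k)\to0$ and $d^k\to0$.
  Lemma~\ref{lem:res} gives $r^k\to0$. Finally, $\ell$ is non-negative
  and is the sum of a function of $x$ and a function of $z$, so for
  $k\geq2$
  \begin{equation} \label{eq:swap}
    0\leq\ell(x^k,z^k)\leq\ell(x^k,z^k)+\ell(x^{k+1},z^{k-1})
    =\ell(x^k,z^{k-1})+\ell(x^{k+1},z^k).
  \end{equation}
  Therefore $f^k-f^*=\ell(x^k,z^k)-(u^*)^\top r^k\to0$.
\end{proof}

\section{Convex optimization problems with binding constraints}
\label{sec:binding}

The theorem is now proved under the hypothesis used in~\cite{GL16}. That
hypothesis is restrictive, because $g$ vanishes to second order at
feasible points.

\begin{lemma} \label{lem:degenerate}
  If Inequality~\ref{eq:saddle} holds, then it also holds with
  $\mu^*=0$. In that case, deleting the constraint $g_0(x)\leq0$ from
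  Problem~\ref{eq:original} leaves the optimal value unchanged.
\end{lemma}
\begin{proof}
  Let $f(x,z)<\infty$ and $(x_t,z_t)=(1-t)(x^*,z^*)+t(x,z)$ for
  $0<t\leq1$. Convexity gives $g_0(x_t)\leq t\,g_0(x)$, so
  $0\leq g(x_t)\leq t^2g(x)$. Inequality~\ref{eq:saddle} at $(x_t,z_t)$
  thus implies
  \[
    0\leq t\big(f(x,z)+(\lambda^*)^\top h(x,z)-f^*\big)+O(t^2).
  \]
  Dividing by $t$ and letting $t\to0$ proves the first claim. In
  particular, $f(x,z)\geq f^*$ whenever $h(x,z)=0$.
\end{proof}

For example, Inequality~\ref{eq:saddle} fails for minimizing $-x$
subject to $x\leq0$ and $x-z=0$. The natural hypothesis is a saddle
point for Problem~\ref{eq:original} itself, that is, multipliers
$\nu^*\geq0$ and $\lambda^*$ with
\begin{equation} \label{eq:kkt}
  f^*\leq f(x,z)+(\nu^*)^\top g_0(x)+(\lambda^*)^\top h(x,z)
  \qquad\textrm{for all } x,z.
\end{equation}
They exist under Slater's condition, namely if some feasible point in
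the relative interior of the domain of $f$ has $g_0(x)<0$ in every
component~\cite[Theorem~28.2]{Rockafellar}. By
Lemma~\ref{lem:degenerate}, Theorem~\ref{thm:1} covers exactly the case
$\nu^*=0$. Its conclusion is nevertheless true in general.

\begin{theorem} \label{thm:2}
  If Inequality~\ref{eq:kkt} holds, then the iterates of
  Algorithm~\ref{algo:1} satisfy
  \[
    \|r_g^k\|+\|r_h^k\|=O(k^{-1/3}) \qquad\textrm{and}\qquad
    \lim_{k\to\infty}f^k=f^*.
  \]
\end{theorem}

The sequence $u^k$ may now be unbounded. The following lemma about
slowly growing sequences compensates for this.

\begin{lemma} \label{lem:seq}
  Let $(u^k)_{k\geq1}$ be any sequence in $\setR^N$ with
  $\|u^k\|=O(k^{1/3})$ whose steps $d^k=u^{k+1}-u^k$ satisfy
  \begin{equation} \label{eq:mono}
    (u^{j+1}-u^{k+1})^\top(d^j-d^k)\leq0
    \qquad\textrm{for all } j,k\geq1.
  \end{equation}
  Then $\|d^k\|=O(k^{-1/3})$ and
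  $\liminf_{k\to\infty}\,(u^{k+1})^\top d^k\geq0$.
\end{lemma}
\begin{proof}
  Inequality~\ref{eq:mono} is equivalent to
  \[
    \|u^{j+1}-u^{k+1}\|^2+\|d^j-d^k\|^2\leq\|u^j-u^k\|^2 .
  \]
  Taking $j=k+i$ shows that $\|u^{k+i}-u^k\|$ is non-increasing in $k$
  for every $i\geq0$. In particular, so is $\|d^k\|$. Let
  $R_n=\max_{0\leq i\leq n}\|u^{1+i}-u^1\|=O(n^{1/3})$. For
  $0\leq i\leq n$, telescoping gives
  $\sum_{k\geq1}\|d^{k+i}-d^k\|^2\leq R_n^2$, and thus
  $\sum_{k=1}^{n^2}\|d^{k+i}-d^k\|\leq nR_n$ by Cauchy--Schwarz. Now
  take norms in the identity
  \[
    n\,d^k=(u^{k+n}-u^k)-\sum_{i=0}^{n-1}(d^{k+i}-d^k)
  \]
  and sum over $k=1,\ldots,n^2$. We get
  $n^3\|d^{n^2}\|\leq n^2R_n+n\cdot nR_n$, so
  $\|d^{n^2}\|=O(n^{-2/3})$. The first claim follows with
  $n=\lfloor\sqrt{k}\rfloor$.

  For the second claim, choose a subsequence that realizes the limit
  inferior and along which the bounded vectors $k^{-1/3}u^{k+1}$
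  converge, say to $e$. Fix $j$, divide Inequality~\ref{eq:mono} by
  $k^{1/3}$, and let $k\to\infty$ along the subsequence. Since
  $d^k\to0$, we obtain $e^\top d^j\geq0$. This holds for every $j$, so
  along the subsequence
  \[
    (u^{k+1})^\top d^k\geq
    \big(k^{-1/3}u^{k+1}-e\big)^\top\big(k^{1/3}d^k\big)\to0,
  \]
  because the first factor tends to zero and the second is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
  We check the hypotheses of Lemma~\ref{lem:seq} for the sequence from
  Definition~\ref{def:1}. Lemmas~\ref{lem:key} and~\ref{lem:res} remain
  available, since they do not use Inequality~\ref{eq:saddle}. Take
  Inequality~\ref{eq:key} at $(x,z)=(x^{j+1},z^j)$ and add the same
  inequality with $j$ and $k$ exchanged. The values of $f$ and the
  products of $h_1$ with $h_2$ cancel, leaving
  Inequality~\ref{eq:mono}.

  For the growth bound, let $u^*=(0,\lambda^*)$ and
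  $\ell=f+(\nu^*)^\top\sqrt{g}+(\lambda^*)^\top h-f^*$. We have
  $\ell\geq0$ by Inequality~\ref{eq:kkt}, because $g_0\leq\sqrt{g}$.
  Inequality~\ref{eq:opt} gives
  \begin{equation} \label{eq:gap}
    0\leq\ell(x^{k+1},z^k)\leq
    (\nu^*)^\top\sqrt{r_g^{k+1}}+(u^*-u^{k+1})^\top d^k .
  \end{equation}
  Let $s_k=\|u^*-u^k\|$. Expanding $s_k^2=\|u^*-u^{k+1}+d^k\|^2$ as
  before, we find
  $s_{k+1}^2\leq s_k^2+2(\nu^*)^\top\sqrt{r_g^{k+1}}$. Every component
  of $\mu^k=r_g^1+\dots+r_g^k$ is at most $s_k$, so summation and
  Cauchy--Schwarz yield
  \[
    s_k^2\leq s_1^2+2(\nu^*)^\top\sqrt{k\mu^k}
    \leq s_1^2+2\|\nu^*\|_1\sqrt{k s_k}.
  \]
  Thus $s_k^2\leq2s_1^2$ or $s_k^{3/2}\leq4\|\nu^*\|_1\sqrt{k}$, and
  hence $\|u^k\|=O(k^{1/3})$.

  Lemmas~\ref{lem:res} and~\ref{lem:seq} now give
  $\|r^{k+1}\|\leq\|d^k\|=O(k^{-1/3})$. By this and the second claim of
  Lemma~\ref{lem:seq}, the right hand side of Inequality~\ref{eq:gap}
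  has limit superior at most zero, so $\ell(x^{k+1},z^k)\to0$. The
  present $\ell$ is again non-negative and separable, so
  Inequality~\ref{eq:swap} applies and shows that $\ell(x^k,z^k)\to0$.
  Together with $r^k\to0$ this gives $f^k\to f^*$.
\end{proof}

Theorem~\ref{thm:2} applies to the distributed setting for which
Algorithm~\ref{algo:1} was designed. There, a real-valued convex function
is minimized under many constraints, and each batch of constraints
receives its own copy $x_i$ of the variable, tied to the others by
$x_i=z$. The penalty terms $\frac{\rho}{2}\|x_i-z\|^2$ make both
subproblems strongly convex, so their minimizers exist. An optimal
solution and a Slater point of the undistributed problem can be copied
to all batches. Whenever these two points exist, the distributed
algorithm therefore converges in residuals and objective value.

\section{Conclusions}

The convergence theorem of Giesen and Laue follows from one inequality
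at the point between the two primal updates. Under the hypothesis of
their proof this inequality telescopes, and two brief comparisons
transfer the result to the iterates. The same inequality, combined with
a lemma on slowly growing sequences, also covers problems whose
inequality constraints affect the optimal value. We have not treated
problems whose primal or dual optimum is unattained already before the
constraints are squared. These lie outside the original analysis as
well.

\begin{thebibliography}{99}

\bibitem{Banert}
S.~Banert, R.~I. Bo\c{t}, and E.~R. Csetnek.
Fixing and extending some recent results on the ADMM algorithm.
arXiv:1612.05057, 2016.

\bibitem{Boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein.
Distributed optimization and statistical learning via the alternating
direction method of multipliers.
\emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.

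\bibitem{Cai}
X.~Cai, G.~Gu, B.~He, and X.~Yuan.
A proximal point algorithm revisit on the alternating direction method
of multipliers.
\emph{Science China Mathematics}, 56:2179--2186, 2013.

\bibitem{ChenSunToh}
L.~Chen, D.~Sun, and K.-C. Toh.
A note on the convergence of ADMM for linearly constrained convex
optimization problems.
arXiv:1507.02051, 2015.

\bibitem{DavisYin}
D.~Davis and W.~Yin.
Convergence rate analysis of several splitting schemes.
arXiv:1406.4834, 2014.

\bibitem{EB}
J.~Eckstein and D.~P. Bertsekas.
On the Douglas--Rachford splitting method and the proximal point
algorithm for maximal monotone operators.
\emph{Mathematical Programming}, 55:293--318, 1992.

\bibitem{Gabay}
D.~Gabay.
Applications of the method of multipliers to variational inequalities.
In M.~Fortin and R.~Glowinski, editors, \emph{Augmented Lagrangian
Methods}. North-Holland, 1983.

\bibitem{GabayMercier}
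D.~Gabay and B.~Mercier.
A dual algorithm for the solution of nonlinear variational problems via
finite element approximation.
\emph{Computers \& Mathematics with Applications}, 2(1):17--40, 1976.

\bibitem{GL16}
J.~Giesen and S.~Laue.
Distributed convex optimization with many non-linear constraints.
arXiv:1610.02967, 2016.

\bibitem{GL19}
J.~Giesen and S.~Laue.
Combining ADMM and the augmented Lagrangian method for efficiently
handling many constraints.
In \emph{Proceedings of IJCAI}, pages 4525--4531, 2019.

\bibitem{GlowinskiMarroco}
R.~Glowinski and A.~Marroco.
Sur l'approximation, par \'el\'ements finis d'ordre un, et la
r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes
de Dirichlet non lin\'eaires.
\emph{RAIRO Analyse Num\'erique}, 9(R2):41--76, 1975.

\bibitem{ReichShafrir}
S.~Reich and I.~Shafrir.
The asymptotic behavior of firmly nonexpansive mappings.
\emph{Proceedings of the American Mathematical Society}, 101:246--250,
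1987.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Ryu}
E.~K. Ryu.
Cosmic divergence, weak cosmic convergence, and fixed points at
infinity.
arXiv:1709.02838, 2017.

\bibitem{RLY}
E.~K. Ryu, Y.~Liu, and W.~Yin.
Douglas--Rachford splitting and ADMM for pathological convex
optimization.
arXiv:1801.06618, 2018.

\bibitem{XiongXu}
Z.~Xiong and Y.~Xu.
Alternating direction method of multipliers for nonlinear constrained
convex problems and applications to distributed resource allocation and
constrained machine learning.
arXiv:2601.06977, 2026.

\end{thebibliography}

\end{document}
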